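# The Maximal Order per Subproblem of Newton-like Methods for Strongly Regular Generalized Equations with a Quadratic or Nondegenerate Smooth Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Newton-like method for the generalized equation $F(x)+G(x)\ni 0$ solves subproblems in which $F$ is replaced by an affine map. We ask for the highest order of convergence per subproblem that a deterministic method can guarantee when $F$ is fully known and $G$ is seen only through the solutions of these subproblems. We work in Banach spaces under Kantorovich-type conditions. The linear parts of the subproblems stay near a fixed operator $M$, and $(M+G)^{-1}$ is single-valued, Lipschitz, and locally of class $C^s$. For every $F$ of degree two, the maximal order is the root of $2\sum_{k<s}t^{-N_k}=1$, where $N_k$ is the cumulative Hilbert function of the algebra generated by the quadratic part of $F$. For such $F$, Newton's order two can be beaten exactly when $s\ge2$ and $F''$ has finite-dimensional range. The formula also holds, with $N_k=\binom{d+k}{k}$, for smooth maps into a $d$-dimensional space whose second derivative is nondegenerate. One method attains the maximal order for all $s$.

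*Key words and phrases.* Generalized equation; Newton-like methods; maximal order; methods with memory; Hilbert function; Banach space.

## 1. Introduction

Let $B_1$ and $B_2$ be real Banach spaces, $D\subset B_1$ a closed ball, $F:D\to B_2$ a smooth operator, and $G:B_1\rightrightarrows B_2$ a set-valued operator. The problem considered here is the generalized equation

$$F(x)+G(x)\ni 0. \tag{1.1}$$

Its theory goes back to Robinson [12]. Josephy [9] adapted Newton's method to it, and Dontchev [4] obtained quadratic convergence under the Aubin property; see also [5]. Regmi, Argyros, George and Warden [11] proposed to analyze and compare many methods at once, as instances of

$$F(x_n)+L_n(x_{n+1}-x_n)+G(x_{n+1})\ni0. \tag{1.2}$$

Here the linear operators $L_n$ satisfy $\lambda\|L_n-M\|<1$, where $M$ is a reference operator and $\lambda$ is an Aubin modulus. They also mention multi-point and multi-step methods. All of these methods touch $G$ only through subproblems

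$$b+Lx+G(x)\ni0. \tag{1.3}$$

Such a subproblem is typically a quadratic program or a complementarity problem, so it is a natural unit of cost. In this unit the usual orders are as follows.

**Newton's and Kurchatov's Methods:** One subproblem gives order $2$.

**Secant Method:** One subproblem gives order $(1+\sqrt5)/2$.

**Traub's Two-step Method [14] and the Josephy–Halley Method [13]:** Two subproblems give order $3$, which is $\sqrt3$ per subproblem.

The cubic method of [6] solves subproblems that are not affine, and the semismooth\* Newton method [7] uses coderivatives of $G$. We know of no method for (1.1) built from (1.3) alone that has been shown to exceed order two per subproblem. This suggests a question.

*If $b$ and $L$ may be chosen using complete knowledge of $F$ and all earlier iterates, what is the highest order per subproblem that can be guaranteed?*

We answer it for deterministic methods, under the conditions $(A_1)$–$(A_4)$ of Section 3. These allow $F$ to have an arbitrary nonzero quadratic part and no higher terms. They also allow smooth $F$ with finite-dimensional target and nondegenerate second derivative. The answer is the root of

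$$2\sum_{0\le k<s}t^{-N_k}=1, \tag{1.4}$$

where $s$ is the smoothness of $(M+G)^{-1}$ and $N_k$ is the cumulative Hilbert function attached to $F''$. The Hilbert function enters because, for quadratic $F$, the residual of every Newton step lies on the cone $\{\frac12F''[u,u]:u\in B_1\}$. The inverse of $F+G$ therefore has to be learned only on this cone.

The closest earlier work is the theory of methods with memory for equations, where the cost is the number of function evaluations. Inverse interpolation is classical [14], and the role of the position of the nodes in several variables was studied by Woźniakowski [15] and Jankowska [8]. Brent, Winograd and Wolfe [1] found the maximal order for scalar equations. From that theory we take the idea of constructing a hard problem by successive perturbations which vanish at earlier nodes. Our lower bound also needs an inequality for determinants of Taylor coefficients, Lemma 3.5, which holds wherever the method places its nodes.

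Section 2 collects the background. Section 3 contains the main theorem and its proof, and Section 4 the conclusions.

## 2. Mathematical Background

We write $U[x,\rho]$ for a closed ball, $|\cdot|$ for the maximum norm on $\mathbb R^d$, and $\|P\|_1$ for the sum of the moduli of the coefficients of a polynomial $P$. A *form* is a homogeneous polynomial. The letters $C$ and $c$ denote positive constants that may change from line to line.

**Definition 2.1.** *The order of a sequence $\{z_n\}$ at $x^*$ is*
$$\liminf_{n\to\infty}\big(\log^+(1/\|z_n-x^*\|)\big)^{1/n}.$$

When this number exceeds one, it is the R-order of [10].

**Definition 2.2.** *Let $q:B_1\to B_2$ be a nonzero continuous homogeneous quadratic map. Let $h_k$ be the dimension of the span of all products of $k$ functions $\xi\circ q$, $\xi\in B_2^*$, with $h_0=1$. Put*
$$N_k=h_0+\dots+h_k,\qquad d=h_1=\dim\operatorname{span}q(B_1).$$
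*For $s\in\{1,2,\dots,\infty\}$, let $\tau_s$ be the root $t>1$ of (1.4), where $t^{-\infty}=0$.*

Since $N_0=1$ and $N_k\ge k+1$, we have $2=\tau_1\le\tau_2\le\dots\le3$ and $\tau_s\to\tau_\infty$. Moreover, $\tau_s>2$ if and only if $s\ge2$ and $d<\infty$.

We use the following Remez inequality.

**THEOREM 2.3** (Brudnyi and Ganzburg [2]). *If $K\subset\mathbb R^\nu$ is a convex body, $E\subset K$ has positive measure, and $\deg P\le k$, then*
$$\sup_K|P|\le\big(4\nu\operatorname{meas}K/\operatorname{meas}E\big)^k\sup_E|P|.$$

The classical bound for the coefficients of a polynomial on an interval, applied in each variable, gives $\|P\|_1\le C^k\sup_{[-1,1]^\nu}|P|$. Hence there is $c=c(\nu)$ such that, for $k\ge1$, $\deg P\le k$ and $0<\alpha<1$,

$$|P(u)|\ge(c\alpha)^k\|P\|_1\quad\text{on }[-1,1]^\nu\text{, outside a set of relative measure at most }\alpha. \tag{2.1}$$

**LEMMA 2.4.** *Let $\kappa:\mathbb R^\nu\to\mathbb R^d$ be a homogeneous quadratic map, and let $\mathcal I_k$ be the space of forms $P$ of degree $k$ with $P\circ\kappa=0$. There is $C$ such that every form $P$ of degree $k\ge1$ satisfies*
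$$\operatorname{dist}(P,\mathcal I_k)\le C^k\|P\circ\kappa\|_1,$$
*where the distance is taken in $\|\cdot\|_1$. If $\kappa'(u)$ is onto for some $u$, then $\|P\|_1\le C^k\|P\circ\bar\kappa\|_1$, with one constant $C$, for all homogeneous quadratic maps $\bar\kappa$ near $\kappa$.*

*Proof.* Take a monic Gröbner basis [3] of the ideal generated by the polynomials $\zeta_i-\kappa_i(u)$ in $\mathbb R[u,\zeta]$. Use a lexicographic order with every $u_j$ above every $\zeta_i$.

Give the variables weights at least one, extend the weights multiplicatively to monomials, and consider the weighted $\ell^1$ norm of the coefficients. Choose the weights from the smallest variable upwards, each large in terms of the preceding ones. Then, in every basis element, the weight of the leading monomial is at least the weighted norm of the other terms. So a division step does not increase the weighted norm.

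The polynomials $P\circ\kappa$ and $P$ have the same remainder $\tilde P$, which involves only $\zeta$. If $W$ is the largest weight of a variable, then $\|\tilde P\|_1\le W^{2k}\|P\circ\kappa\|_1$. Also $(P-\tilde P)\circ\kappa=0$. Taking the part of degree $k$ proves the first assertion.

For the second, we may assume by homogeneity that $|u|<1$. By the implicit function theorem, one cube $E$ lies in $\bar\kappa([-1,1]^\nu)$ for all $\bar\kappa$ near $\kappa$. Theorem 2.3, applied on a cube containing $E$ and $[-1,1]^d$, gives $\|P\|_1\le C^k\sup_E|P|\le C^k\|P\circ\bar\kappa\|_1$. □

## 3. Convergence

Fix $x_0\in B_1$, numbers $\rho,\lambda>0$, and a bounded linear operator $M:B_1\to B_2$. Set $D=U[x_0,\rho]$. The conditions on $F$ are as follows.

$(A_1)$ $F$ is of class $C^\infty$ near $D$, and $\lambda\|F'(x)-M\|\le\frac14$ for $x\in D$.

$(A_2)$ One of the following holds:

- **(Q)** $F$ is a polynomial map of degree exactly two.
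- **(N)** $0<\dim B_2<\infty$, and $F''(x_0)[u_0,\cdot]$ is onto for some $u_0\in B_1$.

The numbers $d$, $N_k$, $\tau_s$ refer to $q(u)=\frac12F''(x_0)[u,u]$. Under (N) the image of $q$ has an interior point, so $d=\dim B_2$ and $N_k=\binom{d+k}k$. If both alternatives hold, either may be used in the proofs.

Let $\mathcal G_s$ be the class of operators $G$ satisfying the next two conditions.

$(A_3)$ $R=(M+G)^{-1}$ is single-valued and $\lambda$-Lipschitz on $B_2$, and $\|R(Mx_0-F(x_0))-x_0\|\le\rho/2$.

Then $x\mapsto R(Mx-F(x))$ is a $\frac14$-contraction of $D$ into $U[x_0,3\rho/4]$. Its fixed point $x^*$ is the only solution of (1.1) in $D$.

$(A_4)$ $R$ is of class $C^s$ near $Mx^*-F(x^*)$.

For example, let $G$ be the normal cone of a closed convex set in a Hilbert space, and let $M=I/\lambda$. Then $R(y)$ is the projection of $\lambda y$ onto the set. Condition $(A_4)$ holds with $s=\infty$ for a ball, or for the semidefinite cone, under strict complementarity.

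A *call* is a pair $(b,L)$ with $b\in B_2$ and $\lambda\|L-M\|<1$. Its *answer* is the solution of (1.3), which exists and is unique by the contraction mapping principle. A *method* is a deterministic rule that produces, from the first $n$ answers, an approximation $z_n\in B_1$ and the next call. It may use $F,x_0,\rho,M,\lambda$ without restriction, but it has no other access to $G$.

**THEOREM 3.1.** *Assume $(A_1)$ and $(A_2)$, and let $s\in\{1,2,\dots,\infty\}$.*

(i) *There is a method, independent of $s$, whose approximations have order at least $\tau_s$ for every $G\in\mathcal G_s$.*

(ii) *If $d<\infty$, there is a constant $C$ such that for every method some $G\in\mathcal G_s$ gives*
$$\|z_n-x^*\|\ge\exp(-C\tau_s^n),\qquad n=0,1,2,\dots.$$
*If $d=\infty$, the same holds with any fixed $t>2$ in place of $\tau_s=2$.*

*Consequently, the largest order that a method can guarantee on $\mathcal G_s$ is $\tau_s$.*

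We first construct the method. Call $(x,r)$ a *residual pair* if $x\in D$ and $r\in F(x)+G(x)$. The inclusion is equivalent to

$$x=R(r+Mx-F(x)). \tag{3.1}$$

An answer $x\in D$ to $(b,L)$ comes with the known residual $r=F(x)-b-Lx$.

**LEMMA 3.2.** *Let $G\in\mathcal G_s$.*

(a) *Every residual pair satisfies $\|x-x^*\|\le2\lambda\|r\|$. For small $r$ it satisfies $x=\Psi(r)$, where $\Psi$ is of class $C^s$ and $\Psi(0)=x^*$.*

(b) *For $p\in D$, the chord step $F(p)+M(x-p)+G(x)\ni0$ gives a residual pair $(x,r)$. If $(p,r')$ is a residual pair, then $\|r\|\le\|r'\|/4$.*

(c) *For $p$ near $x^*$, the solution of*
$$F(p)+F'(p)(x-p)+G(x)\ni w \tag{3.2}$$
*satisfies $\|x-x^*\|\le C(\|w\|+\|p-x^*\|^2)$.*

*Proof.* By (3.1), $\|x-x^*\|\le\lambda\|r\|+\frac14\|x-x^*\|$. The implicit function theorem applied to (3.1) gives $\Psi$.

In (b), $x=R(Mp-F(p))\in D$. Moreover, $\|x-p\|\le\lambda\|r'\|$ and $\|r\|\le\|x-p\|/(4\lambda)$.

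In (c), $x$ and $x^*$ are values of $R$ at points that differ by
$$w+(M-F'(p))(x-x^*)+F(x^*)-F(p)-F'(p)(x^*-p).$$
The estimate follows from $(A_1)$, $(A_3)$ and Taylor's formula. □

Suppose for now that $d<\infty$. Put $Y=\operatorname{span}q(B_1)$. Let $V=q(B_1)$ in case (Q), and $V=B_2$ in case (N). Among the forms of degree $k$ on $Y$, choose a complement $\mathcal P_k$ to those vanishing on $V$. Then $\dim\mathcal P_k=h_k$.

Fix an integer $l\ge1$, called the *level*, and put $N=N_{l-1}$ and $\mathcal P=\bigoplus_{k<l}\mathcal P_k$. Choose $u_1,\dots,u_N\in B_1$ so that, for each $k<l$, any $h_k$ of the points $v_i=q(u_i)$ are unisolvent for $\mathcal P_k$. This is possible because each of the finitely many determinants involved is a nonzero polynomial in $(u_1,\dots,u_N)$. Rescale so that $\|v_i\|\le\frac12$, and extend both sequences with period $N$.

**LEMMA 3.3.** *Let $G\in\mathcal G_l$. There are $\gamma\in(0,1)$ and $C$ with the following property. Let $v_1',\dots,v_N'$ be a permutation of $v_1,\dots,v_N$, and suppose that*
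$$0<\omega_i\le\gamma\omega_{i+1}\ \ (i<N),\qquad 0<\omega_N\le\gamma,\qquad y_i\in V,\qquad\|y_i-\omega_iv_i'\|\le\gamma\omega_i.$$
*Then exactly one $P\in\mathcal P\otimes B_1$ interpolates $\Psi$ at $y_1,\dots,y_N$, and*
$$\|P(0)-x^*\|\le C\prod_{k<l}\omega_{N_k}.$$

*Proof.* Let $g=\sum_{k<l}g_k$, with $g_k\in\mathcal P_k$, satisfy $|g(y_i)|\le a_l\omega_i^l$ for all $i$. For $k<l$ let $a_k$ be the norm of $g_k$. Put
$$\Pi_k=\prod_{j=k}^{l-1}\omega_{N_j},\qquad \beta_k=a_k/\Pi_k\qquad(0\le k\le l).$$
The $k$-th block consists of the indices $N_{k-1}<i\le N_k$, where $N_{-1}=0$. For small $\gamma$, the points $y_i/\omega_i$ of this block are uniformly unisolvent for $\mathcal P_k$. Hence
$$a_k\le C\max_{N_{k-1}<i\le N_k}\ \sum_{j\le l,\ j\ne k}a_j\omega_i^{j-k}.$$
For such $i$, the ratio $\Pi_j\omega_i^{j-k}/\Pi_k$ is at most $1$ if $j>k$, and at most $\gamma$ if $j<k$. With $\beta=\max_{k<l}\beta_k$, we obtain
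$$\beta_k\le C\Big(\gamma\beta+\sum_{k<j\le l}\beta_j\Big).$$
Downward induction on $k$ gives $\beta\le C(\gamma\beta+a_l)$, and so $\beta\le Ca_l$ for small $\gamma$.

Taking $a_l=0$ proves unisolvence, since $\dim\mathcal P=N$. In general we have $|g(0)|\le Ca_l\Pi_0$.

On $V$, the Taylor polynomial of $\Psi|_Y$ of degree $l-1$ agrees with some $T\in\mathcal P\otimes B_1$ satisfying $T(0)=x^*$. Thus $\|(P-T)(y_i)\|\le C\omega_i^l$. Apply the scalar estimate to $\xi\circ(P-T)$ for each $\xi\in B_1^*$ of norm one. □

**A run of level $l$.** The input is a residual pair $(\bar x,\bar r)$ with $0<\|\bar r\|<1$. Put $t=\tau_l$, and define $\theta$ and $\eta_n$ by
$$\theta^{t^N+1}=\|\bar r\|,\qquad\eta_n=\theta^{t^n+1}.$$
For $n=1,2,\dots$ perform the following steps.

1. If $n\le N$, put $\hat x_n=\bar x$. Otherwise put $\hat x_n=P(0)$, where $P\in\mathcal P\otimes B_1$ satisfies $P(r_{n-i})=x_{n-i}$ for $1\le i\le N$.
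2. In case (Q), put $p_n=\hat x_n+\sqrt{\eta_n}\,u_n$ and $w_n=0$. In case (N), put $p_n=\hat x_n$ and $w_n=\eta_nv_n$.
3. Solve (3.2) with $(p,w)=(p_n,w_n)$. Call the answer $x_n$, and put
$$r_n=w_n+F(x_n)-F(p_n)-F'(p_n)(x_n-p_n).$$
4. Check that
$$\|r_n-\eta_nv_n\|\le\tfrac12\theta^{1/4}\eta_n. \tag{3.3}$$

The run *fails*, and stops, if the interpolant is not uniquely determined, if $p_n$ or $x_n$ is outside $D$, or if (3.3) is violated. A successful iteration uses one call and gives $\|r_n\|\le\eta_n$. It also gives $r_n\in V$, since $r_n=q(x_n-p_n)$ in case (Q).

If $d=\infty$, we use only level $1$. The interpolant is then constant, and Lemma 3.3 follows from Lemma 3.2(a).

**LEMMA 3.4.** *Let $G\in\mathcal G_l$. If $\|\bar r\|$ is sufficiently small, the run of level $l$ never fails.*

*Proof.* Assume that the iterations before the $n$-th were successful. The constants below are independent of $n$ and $\theta$. We claim that
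$$\|\hat x_n-x^*\|\le C\sqrt{\theta\eta_n}. \tag{3.4}$$
For $n\le N$, this follows from Lemma 3.2(a) and $\|\bar r\|=\eta_N\le\eta_n\le\theta$. For $n>N$ and $\theta^{1/4}\le\gamma$, Lemma 3.3 applies with $\omega_i=\eta_{n-i}$, because $\eta_{j+1}\le\theta\eta_j$. By (1.4),
$$\prod_{k<l}\eta_{n-N_k}=\theta^{t^n/2+l}\le\sqrt{\theta\eta_n},$$
which proves (3.4).

It follows that $\|p_n-x^*\|\le C\sqrt{\eta_n}$, and Lemma 3.2(c) gives $\|x_n-x^*\|\le C\eta_n$. Both points lie in $D$ when $\theta$ is small.

In case (Q), $x_n-p_n=-\sqrt{\eta_n}\,(u_n+O(\sqrt\theta))$, so $r_n=\eta_n(v_n+O(\sqrt\theta))$. In case (N), $\|r_n-\eta_nv_n\|\le C\|x_n-p_n\|^2\le C\theta\eta_n$. In both cases (3.3) holds for small $\theta$. □

*Proof of Theorem 3.1(i).* The method stores the pair with the smallest residual found so far and outputs its first component. Before the first call it outputs $x_0$. If a zero residual occurs, it outputs $x^*$ from then on, so assume that this does not happen.

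The method starts with chord steps from $x_0$ until the residual has norm at most $1/e$. It then proceeds in rounds. Put
$$W_j=\sum_{i=1}^j\big(1+i(N_i+2)\big).$$
Round $j$ is stopped after exactly $jW_{j+1}$ calls. It begins with one chord step from the stored pair. Then come runs of levels $j,j-1,\dots,1$, each started from the stored pair when the preceding run fails. If all of them fail, the remaining calls are chord steps. When $d=\infty$, replace every level and every $N_i$ by $1$.

The chord steps force the stored residual to zero. Fix a finite $l\le s$, with $l=1$ if $d=\infty$. By Lemma 3.4, every sufficiently late round consists only of its first chord step and runs of level at least $l$.

Let $\ell_n=\log\log(1/\|r\|)$, where $r$ is the stored residual after $n$ calls. This quantity is nondecreasing. Consider a run of level $i\ge l$ that has made $m$ calls, of which at least $m-1$ were successful. Since
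$$\frac{t^{m-1}+1}{t^N+1}\ge t^{m-N-2}\qquad(t\ge2),$$
the run has increased $\ell_n$ by at least $(m-N_{i-1}-2)\log\tau_l$.

Therefore, if the $n$-th call belongs to round $j$, then
$$\ell_n\ge(n-W_j-C)\log\tau_l.$$
Also $n\ge(j-1)W_j$, so $W_j=o(n)$. By Lemma 3.2(a), the order is at least $\tau_l$. Take $l=s$, or let $l\to\infty$ if $s=\infty$. When $d=\infty$, we already have $\tau_1=\tau_s$. □

We turn to the lower bound. Let $\kappa:\mathbb R^\nu\to\mathbb R^d$ be a nonzero homogeneous quadratic map. Until the end of Lemma 3.5, the symbols $h_k$, $N_k$ and $\mathcal I_k$ refer to $\kappa$. Put $N=N_{s-1}$, with $N=\infty$ if $s=\infty$, and define
$$k(m)=\#\{0\le k<s:N_k\le m\}\qquad(m\ge1).$$
Then $1\le k(m)\le m$.

Let $\mathcal A$ be the Banach algebra of $C^s$ functions on $\mathbb R^d$ with finite norm
$$\|g\|=\sum_{|\alpha|\le s}\frac1{\alpha!}\sup|\partial^\alpha g|,$$
where $|\alpha|$ is the length of the multi-index. For $k<s$, the Taylor polynomial of $g$ of degree $k$ at $0$ has error at most $\|g\||y|^{k+1}$ at $y$. Also $\|\sin(a\zeta_i)\|\le e$ for $|a|\le1$, where $\zeta_i$ is a coordinate function.

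Let $E_k$ be the space of linear functionals on the forms of degree $k$ that annihilate $\mathcal I_k$. It has dimension $h_k$. Give it the Euclidean norm of the vector $(\phi(\zeta^\alpha))_{|\alpha|=k}$. For $k<s$, a functional $\phi\in E_k$ acts on $g\in\mathcal A$ through the Taylor term of $g$ of degree $k$ at $0$. If $\phi$ is a unit vector, then $|\phi(g)|\le\|g\|$.

For finite $m\le N$, an *$m$-frame* is a list of $m$ functionals consisting, for some $k<s$, of orthonormal bases of $E_0,\dots,E_{k-1}$ followed by an orthonormal system in $E_k$.

For a finite set $Z\subset\mathbb R^d$, let $\mathcal U(Z)$ consist of the $g\in\mathcal A$ with $\|g\|\le1$ and $g|_Z=0$. For a list of functionals $\Phi=(\phi_1,\dots,\phi_m)$, define
$$\operatorname{vol}_Z\Phi=\sup_{g_1,\dots,g_m\in\mathcal U(Z)}\big|\det[\phi_i(g_j)]\big|,\qquad S_m(Z)=\sup_{m\text{-frames }\Phi}\operatorname{vol}_Z\Phi.$$
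For $m>N$, put $S_m=S_N$. The number $S_1(Z)=\sup_{\mathcal U(Z)}|g(0)|\le1$ measures the uncertainty at $0$ left by knowing a function on $Z$.

Given a frame, associate with each member $\phi\in E_k$ the function $\sum_{|\alpha|=k}\phi(\zeta^\alpha)\prod_i\sin^{\alpha_i}\zeta_i$. Its norm is at most $(ed)^k$, and the resulting matrix is triangular with unit diagonal. Thus

$$S_m(\emptyset)\ge(ed)^{-m^2}. \tag{3.5}$$

We write $a\lesssim b$ for $a\le e^{Cm^2}b$, where $C$ is independent of $m$, the nodes, the iteration number and the method.

**LEMMA 3.5.** *Let $1\le m\le N$ be finite, $k=k(m)$ and $\sigma=S_1(Z)$. For $y\ne0$, write $Z'=Z\cup\{y\}$.*

(a) *We have $S_{m+1}(Z)\min(1,|y|)^k\lesssim S_m(Z')$.*

(b) *If $m<N$, there are polynomials $P_1,\dots,P_d$ of degree at most $k$, independent of $y$, whose parts of degree $k$ have distance at least $S_{m+1}(Z)/2$ from $\mathcal I_k$, and such that*
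$$\min_i|P_i(y)|\lesssim\sigma S_m(Z')\qquad\text{when }|y|\le\sigma/2.$$
*If all the spaces $\mathcal I_j$ are zero, then $P_i(y)$ may be replaced here by $P_i(\tilde y)$, for any $\tilde y$ with $|\tilde y-y|\le\sigma|y|$.*

(c) *If $m=N$ and $|y|\le\sigma/2$, then $S_{m+1}(Z)|y|^k\lesssim\sigma S_m(Z')$.*

*Proof.* Let $\Phi$ be an $m$-frame, let $\mathrm{ev}_y$ be evaluation at $y$, and put
$$a=\sup_{\mathcal U(Z)}|g(y)|\le\sigma+|y|.$$
Given $g_0,\dots,g_m\in\mathcal U(Z)$, order them so that $|g_0(y)|$ is largest. If this value is nonzero, the functions $g_j-g_j(y)g_0/g_0(y)$ belong to $2\mathcal U(Z')$. Column operations therefore give

$$\operatorname{vol}_Z(\Phi,\mathrm{ev}_y)\le2^ma\operatorname{vol}_{Z'}\Phi. \tag{3.6}$$

Suppose next that $0\ne\chi\in\mathcal A$ and that $\Phi$ annihilates $\chi g$ for every $g\in\mathcal A$. Use $\chi g/\|\chi\|$, with $g\in\mathcal U(Z)$, as the last column on the left of (3.6). Taking suprema and dividing by $a$, we obtain

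$$|\chi(y)|\operatorname{vol}_Z\Phi\le2^m\|\chi\|\operatorname{vol}_{Z'}\Phi. \tag{3.7}$$

This also holds if $a=0$, since then $\mathcal U(Z')=\mathcal U(Z)$.

*The case $m<N$.* Choose an $(m+1)$-frame and $g_0,\dots,g_m\in\mathcal U(Z)$ whose determinant has modulus at least $S_{m+1}(Z)/2$. The last member of the frame lies in $E_k$, and $k<s$.

For each $i\le d$, apply an orthogonal transformation to the members lying in $E_k$ so that all but the last annihilate $\zeta_i^k$. Write the new frame as $(\Phi^i,\phi^i)$, where $\Phi^i$ is an $m$-frame. The modulus of the determinant is unchanged.

Let $\Delta_i(\zeta)$ be the determinant obtained on replacing $\phi^i$ by $\mathrm{ev}_\zeta$. It is annihilated by $\Phi^i$, and expansion along the last row gives

$$\tfrac12S_{m+1}(Z)\le|\phi^i(\Delta_i)|\le\|\Delta_i\|\le(m+1)\operatorname{vol}_Z\Phi^i. \tag{3.8}$$

Let $P_i$ be the Taylor polynomial of $\Delta_i$ of degree $k$ at $0$. Since $\phi^i$ is a unit vector annihilating $\mathcal I_k$, the first inequality in (3.8) gives the required distance bound.

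Given $y$, choose $i$ so that the $i$-th coordinate of $y$ has modulus $|y|$, and put
$$\chi(\zeta)=\sin^k\big(\zeta_i/\max(1,|y|)\big).$$
Then $\|\chi\|\le e^k$ and $|\chi(y)|\ge(\min(1,|y|)/2)^k$. The Taylor polynomial of $\chi g$ of degree $k$ is a scalar multiple of $\zeta_i^k$, so $\Phi^i$ annihilates $\chi g$. By (3.7) and (3.8),

$$\|\Delta_i\|\min(1,|y|)^k\lesssim S_m(Z'). \tag{3.9}$$

This proves (a). If $|y|\le\sigma/2$, then (3.6) and (3.9) yield
$$|P_i(y)|\le|\Delta_i(y)|+\|\Delta_i\||y|^{k+1}\lesssim\sigma S_m(Z').$$
If all $\mathcal I_j$ are zero, the Taylor terms of $\Delta_i$ of degree less than $k$ vanish. Then $P_i$ is a form, and
$$|P_i(\tilde y)-P_i(y)|\le k\|\Delta_i\|(2|y|)^{k-1}\sigma|y|\lesssim\sigma S_m(Z').$$
This proves (b).

*The case $m=N$.* Now $k=s$ and $S_{m+1}=S_m$. With $\chi$ as above, (3.7) applies to every $m$-frame and gives (a).

Every point $\zeta\in Z$ satisfies $|\zeta|\ge\sigma$, because $|g(0)|\le|\zeta|$ for $g\in\mathcal U(Z)$. If $|y|\le\sigma/2$, a smooth bump of height $c|y|^s$, centered at $y$ and of radius $|y|/2$, therefore belongs to $\mathcal U(Z)$. It vanishes near $0$. Using it as the last column in (3.6) proves (c). □

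*Proof of Theorem 3.1(ii).*

*Step 1: reduction to finite dimensions.* Let $d<\infty$. Choose a bounded linear map $\pi:B_2\to\mathbb R^d$ that is injective on $\operatorname{span}q(B_1)$.

For a finite-dimensional subspace $X\subset B_1$, the polynomials vanishing on $\pi q(X)$ form a prime ideal, which decreases as $X$ grows. Chains of prime ideals in $\mathbb R[\zeta_1,\dots,\zeta_d]$ have length at most $d$. Hence we can fix $X$ so that this ideal is the ideal of $\pi q(B_1)$. In case (N), enlarge $X$ so that $u_0\in X$ and $F''(x_0)[u_0,X]=B_2$.

Identify $X$ with $\mathbb R^\nu$ so that $K=[-1,1]^\nu$ lies in the unit ball of $B_1$. The map $\kappa=\pi q|_X$ has the same numbers $N_k$ as $q$. We use Lemma 3.5 for this $\kappa$.

*Step 2: the form of $G$.* We shall take
$$\Psi(r)=x_0+\psi(\pi r),\qquad G(x)=\Psi^{-1}(x)-F(x)\quad(x\in D),$$
with $G$ empty outside $D$. The map $\psi:\mathbb R^d\to X$ will be a series of terms $fv$, where $f\in\mathcal A$, $\|f\|\le1$, $v\in X$, and the norms of the vectors $v$ sum to at most $2\varepsilon$. Thus $\psi$ is of class $C^s$, and both its supremum and its Lipschitz constant are at most $2\varepsilon$.

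Put $\Lambda=5\|\pi\|/(4\lambda)$. Take $\varepsilon\in(0,1)$ with $6\varepsilon\le\rho$ and $8\Lambda\varepsilon\le1$. In case (N), $\varepsilon$ will be decreased further, depending only on $F$, $\pi$ and $X$.

The inclusion $y\in Mx+G(x)$ is equivalent to $x=\Psi(y+F(x)-Mx)$. The map $\Psi$ takes values in $U[x_0,\rho/2]$ and is $\lambda/2$-Lipschitz. The contraction mapping principle and the implicit function theorem show that $G\in\mathcal G_s$, with $x^*=x_0+\psi(0)$.

The answer to a call $(b,L)$ is the unique solution in $D$ of

$$x=x_0+\psi(Q(x)),\qquad Q(x)=\pi(F(x)-b-Lx). \tag{3.10}$$

Here $Q$ is $\Lambda$-Lipschitz on $D$. We call $Q(x)$ the *node* of the answer $x$. A change of $\psi$ that vanishes at this node preserves the answer.

*Step 3: construction of $\psi$.* Fix a method. Start with $\psi=0$, and put $\varepsilon_n=8^{-n}\varepsilon$. Suppose that $n$ calls have been answered, with set of nodes $Z_n$. Put $\sigma=\sigma_n=S_1(Z_n)$. Its positivity follows inductively from (3.5) and (3.12) below. Choose $f\in\mathcal U(Z_n)$ with $f(0)\ge3\sigma/4$.

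The method now determines $z_n$ and its next call. Add to $\psi$ a term $\pm\varepsilon_nfv$, with $v\in X$ a unit vector, choosing the sign so that

$$\|x_0+\psi(0)-z_n\|\ge\tfrac34\varepsilon_n\sigma_n. \tag{3.11}$$

Let $\bar x$ solve (3.10) for the next call and the current $\psi$, and put $\bar y=Q(\bar x)$. We claim that, after adding one more term $fv$ with $\|v\|\le\varepsilon_{n+1}$, the answer can be made to satisfy

$$\varepsilon_{n+1}^{2k(m)}\,\sigma_n^{2k(m)-1}\,S_{m+1}(Z_n)\lesssim S_m(Z_{n+1})\qquad\text{for all }m\ge1. \tag{3.12}$$

It is enough to consider $m\le N$. If $|\bar y|>\sigma/8$, leave $\psi$ unchanged and answer $\bar x$. Then (3.12) follows from Lemma 3.5(a), since $k\le2k-1$ for $k\ge1$.

Suppose that $|\bar y|\le\sigma/8$. Put
$$\delta=\varepsilon_{n+1}\sigma/4,\qquad x(u)=\bar x+\delta u,\qquad y(u)=Q(x(u))\qquad(u\in K).$$
Then $|y(u)|\le\sigma/4$, and so $f(y(u))\ge\sigma/2$. The vector
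$$v=\frac{x(u)-x_0-\psi(y(u))}{f(y(u))}$$
lies in $X$ and satisfies $\|v\|\le2(\delta+2\varepsilon\Lambda\delta)/\sigma\le\varepsilon_{n+1}$. Adding $fv$ to $\psi$ makes $x(u)$ the answer. We are therefore free to choose any $u\in K$.

Let
$$\tilde y(u)=\bar y+\delta Q'(\bar x)u+\delta^2\bar\kappa(u),\qquad\bar\kappa(u)=\tfrac12\pi F''(\bar x)[u,u].$$
In case (Q), $\bar\kappa=\kappa$. In case (N), take $\varepsilon$ so small that the second part of Lemma 2.4 applies to $\bar\kappa$.

For $m<N$, let $P_{m,i}$ be the polynomials of Lemma 3.5(b) for $Z_n$, and write $k=k(m)$. The part of $P_{m,i}\circ\tilde y$ of degree $2k$ equals $\delta^{2k}$ times the composition of the degree $k$ part of $P_{m,i}$ with $\bar\kappa$. In particular, the terms $\bar y$ and $Q'(\bar x)$ cannot cancel it. By Lemma 2.4,
$$\delta^{2k}S_{m+1}(Z_n)\lesssim\|P_{m,i}\circ\tilde y\|_1.$$

Apply (2.1) to each $P_{m,i}\circ\tilde y$ with $\alpha=2^{-m-1}/d$. Apply it also, with $\alpha=1/4$, to $\zeta_j\circ\tilde y$ for a fixed coordinate function $\zeta_j\notin\mathcal I_1$. The exceptional sets have total relative measure at most $3/4$. Hence some $u\in K$ satisfies

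$$|\tilde y(u)|\ge c\delta^2,\qquad\delta^{2k(m)}S_{m+1}(Z_n)\lesssim|P_{m,i}(\tilde y(u))|\quad(m<N,\ i\le d). \tag{3.13}$$

Use this $u$. In case (Q), $y(u)=\tilde y(u)$. In case (N), Taylor's formula and (3.13) give
$$|y(u)-\tilde y(u)|\le C\delta^3\le C'\delta|\tilde y(u)|,$$
with constants independent of sufficiently small $\varepsilon$. Take $\varepsilon$ with $C'\varepsilon\le2$. Then $|y(u)|\ge|\tilde y(u)|/2$ and $|y(u)-\tilde y(u)|\le\sigma|y(u)|$.

In both cases, Lemma 3.5(b), (c) and (3.13) give
$$\delta^{2k(m)}S_{m+1}(Z_n)\lesssim\sigma S_m(Z_{n+1})\qquad(m\le N).$$
This proves (3.12).

The vectors added during the whole construction have total norm at most $\varepsilon+2\sum_{j\ge1}\varepsilon_j<2\varepsilon$. Each change vanishes at the earlier nodes, so all the answers are correct for the final $G$.

The changes made after (3.11) use functions in $\mathcal U(Z_n)$. They move $\psi(0)$ by at most $2\sigma_n\sum_{j>n}\varepsilon_j=\frac27\varepsilon_n\sigma_n$. Consequently,

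$$\|z_n-x^*\|\ge\tfrac14\varepsilon_n\sigma_n. \tag{3.14}$$

*Step 4: solution of the recurrence.* Put $a_{m,n}=-\log S_m(Z_n)$ and $a_n=a_{1,n}\ge0$. By (3.12),
$$a_{m,n+1}\le a_{m+1,n}+(2k(m)-1)a_n+C(m^2+mn).$$
Apply this $n$ times, starting from $a_{1,n}$, and finish with (3.5). The result is
$$a_n\le\sum_{m=1}^n(2k(m)-1)a_{n-m}+C(n+1)^3.$$
For $t=\tau_s$, the definition of $k(m)$ and (1.4) give
$$\sum_{m\ge1}(2k(m)-1)t^{-m}=\frac{2\sum_{k<s}t^{-N_k}-t^{-1}}{1-t^{-1}}=1.$$
Therefore
$$t^{-n}a_n\le\max_{j<n}t^{-j}a_j+C(n+1)^3t^{-n}\qquad(n\ge1).$$
The last terms are summable, so $a_n\le Ct^n$. Together with (3.14), this proves (ii) for $d<\infty$.

*Step 5: the case $d=\infty$.* Here (Q) holds. For any integer $d'\ge1$, choose $\pi:B_2\to\mathbb R^{d'}$ so that $\pi q(B_1)$ spans $\mathbb R^{d'}$. The injectivity of $\pi$ in Step 1 served only to identify the numbers $N_k$. The same proof therefore gives the lower bound with the root $\tau'$ belonging to $\pi q$.

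For this map $N_k\ge d'+k$ when $k\ge1$. Hence $1\le2/\tau'+2^{1-d'}$, and $\tau'\to2$ as $d'\to\infty$. □

**REMARK 3.6.** For $d<\infty$, the number $\tau_2$ is the root of $t^{d+1}=2t^d+2$, so $2<\tau_2<2+2^{1-d}$. With more smoothness, the maximal order also detects algebraic relations among the components of $q$. The last two rows of the table have the same $d$ and different maximal orders. Decimal values are rounded.

| $q(u)$ | $N_k$ | $\tau_2$ | $\tau_\infty$ |
|---|---|---|---|
| $u^2$ | $k+1$ | $1+\sqrt3$ | $3$ |
| $(u_1^2,u_2^2)$ | $\binom{k+2}2$ | $2.3593$ | $2.3801$ |
| $(u_1^2,u_2^2,u_3^2)$ | $\binom{k+3}3$ | $2.1903$ | $2.1917$ |
| $(u_1^2,u_1u_2,u_2^2)$ | $(k+1)^2$ | $2.1903$ | $2.1933$ |

**REMARK 3.7.** For the operators constructed in part (ii), the map $(F(x_0)+M(\cdot-x_0)+G)^{-1}$ is single-valued and Lipschitz. It therefore has the Aubin property required in [11]. Each call has exactly one solution, so no rule for selecting among solutions can avoid the bound. Taking $s=1$ shows that, for $F$ satisfying $(A_1)$ and $(A_2)$, no method in our sense can guarantee an order above two under the Aubin property alone.

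**REMARK 3.8.** The lower bound covers (1.2), whereas the optimal method linearizes at points other than the last iterate. Order two can be exceeded within (1.2) as well. Assume (Q), $d=1$ and $G\in\mathcal G_2$, and let $v$ span $Y$. Start from two residual pairs with small, distinct residuals in $Y$. Writing $r_n=\xi_nv$, use (1.2) with
$$p_n=\frac{\xi_{n-1}x_n-\xi_nx_{n-1}}{\xi_{n-1}-\xi_n},\qquad L_n=F'\Big(\frac{x_n+p_n}2\Big).$$
Linear interpolation of $\Psi$ gives $\|p_n-x^*\|\le C|\xi_n\xi_{n-1}|$, and $(A_1)$, $(A_3)$ give $\|x_{n+1}-x_n\|\le2\lambda\|r_n\|$. Since
$$r_{n+1}=\tfrac12F''[x_{n+1}-p_n,\,x_{n+1}-x_n],$$
we obtain $|\xi_{n+1}|\le C|\xi_n|(|\xi_{n+1}|+|\xi_n\xi_{n-1}|)$. For small residuals this yields $|\xi_{n+1}|\le C\xi_n^2|\xi_{n-1}|$, so the order is at least $1+\sqrt2$.

## 4. Conclusion

Under the conditions $(A_1)$–$(A_4)$, the maximal order per subproblem of a deterministic Newton-like method is the root of (1.4). It depends only on the smoothness of $(M+G)^{-1}$ and on the Hilbert function attached to $F''$. Newton's order is optimal precisely when $s=1$ or $d=\infty$.

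The result is asymptotic and assumes that the subproblems are solved exactly. The lower bound is a worst case over $\mathcal G_s$, and smaller classes, such as normal cones, may allow higher orders. We have not determined the maximal order for the restricted form (1.2) when $s\ge2$ and $d<\infty$, or for smooth $F$ satisfying neither (Q) nor (N).
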